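# On Bandwidth Choice for Spatial Data without Mixing: Sharp Conditions for Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study leave-one-out cross-validation (CV), minimised over all positive bandwidths, for the fixed-bandwidth density estimator with a non-negative Lipschitz kernel and spatial lattice data. For Markov fields with bounded neighbourhoods, bounded conditional densities and tight marginals, CV is asymptotically optimal for estimating the average conditional density. No mixing, stationarity or smoothness is needed. For stationary ergodic fields whose conditional density given the lexicographic past has two derivatives in mean square, CV is optimal in mean integrated squared error for the marginal density, however long the memory. With any smoothness index below two, no selector has this property. We then sample an $\mathbb R^d$-valued Matérn-type Gaussian field with a smooth trend ever more finely on a cube of dimension $N\le3$. For index $H<\min(1,N/d)$ and the Gaussian kernel, CV is optimal for the occupation density if and only if $H\le N/(d+4)$. With that kernel and $N\le3$, one data-driven correction restores optimality above the threshold and preserves it in the other settings.

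**Keywords:** Cross-validation; ergodic random field; infill asymptotics; kernel density estimation; Markov random field; occupation density.

## 1 Introduction

Soil surveys, images and remotely sensed maps deliver values in $\mathbb R^d$ at the sites of an $N$-dimensional grid. A kernel estimate is the usual first look at their distribution, and its quality depends on the bandwidth. For independent data, Hall (1983) and Stone (1984) proved that the least squares CV rule of Rudemo (1982) and Bowman (1984) is asymptotically optimal. Spatial data raise the question of how much dependence this conclusion can bear.

The standard answers use mixing rates. Hart and Vieu (1990) and Kim and Cox (1997) treated time series, and Lerasle (2011) proved sharp oracle inequalities for projection estimators under polynomial mixing. Jiang, Ling, Lu, Tjøstheim and Zhang (2020), our starting point, treated lattice data with fixed and adaptive bandwidths. For a second-order kernel they require stationarity, a twice differentiable density, bandwidths of order $n^{-1/(d+4)}$, and mixing coefficients $O(t^{-\mu})$ with $\mu>8N$.

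The closest work beyond mixing concerns particular time series models. Hall and Hart (1990) expanded the risk for linear processes. Hall, Lahiri and Truong (1995) and Claeskens and Hall (2002) studied bandwidth choice, including CV, for functions of Gaussian processes. They found that the bandwidth for independent data can remain appropriate under long memory. For other uses of CV under strong dependence, see Bandi, Corradi and Wilhelm (2016) on regression and Young (2026) on spatial classification.

These results leave out general long-memory fields and Markov fields at a phase transition. They also leave out infill sampling, in which the resolution increases over a fixed region. We treat all three situations.

First, we prove a version of Stone's theorem for Markov fields with bounded conditional densities. Its target is the average of those densities, and it requires no decay of dependence.

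Second, for stationary ergodic fields we determine exactly how smooth the conditional density must be for optimal selection to be possible without further assumptions. Two Sobolev derivatives suffice for CV. With fewer, no selector is optimal for the whole class.

Third, for infill sampling of Matérn-type Gaussian fields with $N\le3$ and the Gaussian kernel, we find the exact threshold for the optimality of CV. The exponential covariance in the plane lies on the wrong side of it. We give a correction that is optimal on both sides.

The method is to centre each observation at a conditional law instead of its marginal law. Such centring goes back to Györfi (1981) and Wu and Mielniczuk (2002) for kernel estimates, and to Besag (1974) and Comets and Janžura (1998) for Markov fields. The new point is that it controls the CV criterion over all bandwidths at once.

Section 2 defines the estimator and its targets. Section 3 states the results, and Section 4 discusses examples and limitations. The assumptions are collected in Appendix A and the proofs in Appendix B.

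## 2 Kernel estimation and its targets: Basic principles

Number the observations $X_1,\dots,X_n\in\mathbb R^d$. Their joint law may change with $n$. Write $\|\cdot\|$ for the $L^2(\mathbb R^d)$ norm and $Q_h(x)=h^{-d}Q(x/h)$. The estimator and the criterion are
$$
\hat f_h(x)=\frac1n\sum_iK_h(x-X_i),\qquad
\mathrm{CV}(h)=\|\hat f_h\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).
$$
Let $\hat h$ be any measurable choice with $\mathrm{CV}(\hat h)\le\inf_{h>0}\mathrm{CV}(h)+1/n$. The infimum is finite because the observations will be almost surely distinct.

For a possibly random density $v$, put $\mathrm{ISE}_v(h)=\|\hat f_h-v\|^2$. We call $\hat h$ *optimal for $v$* if
$$
\mathrm{ISE}_v(\hat h)\big/\inf_{h>0}\mathrm{ISE}_v(h)\to1\quad\text{in probability}.
$$
When there is a common marginal density $f$, *MISE-optimality* is defined in the same way from the function $\mathrm{MISE}(h)=E\,\mathrm{ISE}_f(h)$.

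Each $X_i$ will have a conditional density $p_i$. Under assumption (S) it is conditional on the earlier observations, and under (M) on all the others. Either conditioning may include an initial σ-field $\mathcal F_0$. We call
$$
q=\frac1n\sum_ip_i
$$
the *realised density*. For independent, identically distributed data, $q=f$. For $v\in L^2$ define
$$
B_v(h)=\|v-K_h*v\|,\qquad V(h)=\frac{\|K\|^2}{nh^d},\qquad R_v(h)=B_v(h)^2+V(h),
$$
and set
$$
r_n=\inf_{h>0}R_q(h),\qquad \delta_n=\frac1n+\frac1{n^2}\sum_iE\|p_i\|^2 .
$$
Up to a term of order $1/n$, $r_n$ is the best risk that a kernel estimate could attain with an independent sample from $q$.

## 3 Cross-validation bandwidth choice without mixing

### 3.1 Cross-validation under general dependence

The first theorem identifies what CV estimates when the dependence is unrestricted.

**Theorem 3.1** Assume (K) and (S).

(i) $\mathrm{ISE}_q(\hat h)\le Cr_n+O_P(\delta_n)$, where $C$ depends only on $K$.

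(ii) Suppose also that $\delta_n/r_n\to0$ in probability, and that some $\mathcal F_0$-measurable $g=g_n\in L^2$ satisfies $\sup_hB_{q-g}(h)^2/R_q(h)\to0$ in probability. Then
$$
\sup_{h>0}\left|\frac{\mathrm{ISE}_q(h)}{R_q(h)}-1\right|\to0,\qquad \frac{R_q(\hat h)}{r_n}\to1\qquad\text{in probability}.\tag{3.1}
$$

By the triangle inequality, (3.1) implies that
$$
\hat h\text{ is optimal for every }v\text{ with }\|v-q\|^2=o_P(r_n).\tag{3.2}
$$

### 3.2 Cross-validation for Markov fields

**Theorem 3.2** (i) Under (K) and (M), conclusion (3.1) holds. In particular, $\hat h$ is optimal for $q$.

(ii) Suppose further that the data come from a stationary Markov field on $\mathbb Z^N$ with translation-invariant neighbourhoods, observed on rectangles, and that $p_i$ is conditional on all other lattice sites. Suppose that the strong mixing coefficient between the neighbourhoods of two sites at distance $t$ is $O(t^{-\mu})$, with $\mu>4N/(d+4)$. Then $\hat h$ is optimal for $f$ and is MISE-optimal.

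**Remark:** Mixing serves in (ii) only to replace $q$ by $f$. The exponent $4N/(d+4)$ is below the summability threshold $N$, and no smoothness is assumed.

### 3.3 Cross-validation for stationary ergodic fields

Let $\mathcal E_s$ be the class of stationary ergodic fields whose conditional density given the lexicographic past has $s$ Sobolev derivatives in mean square (Appendix A). The field is observed on rectangles whose sides all tend to infinity, at arbitrary relative rates. With $\Sigma$ the covariance matrix of $K$, put
$$
\beta=\frac12\Big\|\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_bf\Big\|,\qquad h_n=\left(\frac{d\|K\|^2}{4\beta^2n}\right)^{1/(d+4)}.
$$

**Theorem 3.3** Assume (K).

(i) For every field in $\mathcal E_2$, we have $\rho_n^2:=E\|q-f\|^2\to0$ and
$$
\mathrm{MISE}(h)=\{1+o(1)\}\{R_f(h)+\rho_n^2\}\quad\text{uniformly in }h>0.\tag{3.3}
$$
The bandwidth $\hat h$ is MISE-optimal and satisfies (3.1). Moreover, $\hat h/h_n\to1$ in probability and $\|\hat f_{\hat h}-\hat f_{h_n}\|^2=o_P(n^{-4/(d+4)})$.

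(ii) Let $\check h$ be any selector that is MISE-optimal for every field in $\mathcal E_2$. There is a field in $\bigcap_{s<2}\mathcal E_s$, with standard normal marginal, for which
$$
\mathrm{MISE}(\check h)\big/\inf_h\mathrm{MISE}(h)\to\infty
$$
in probability along a sequence of cubes.

Consequently, a selector that is MISE-optimal throughout $\mathcal E_s$ exists if and only if $s\ge2$.

**Remark:** For independent data, membership of $\mathcal E_2$ is the classical condition that $f$ has two square-integrable derivatives. Under very long memory, $\rho_n^2$ dominates (3.3) and many bandwidths are MISE-optimal. The other conclusions of (i) remain informative in that case.

### 3.4 Cross-validation under infill sampling

Now observe a field $X(t)$, $t\in[0,1]^N$, at the centres of $n=m^N$ equal cells. The natural target is the distribution of values over the region, as in Lahiri, Kaiser, Cressie and Hsu (1999). Its density is the occupation density $L$, defined by
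$$
\int_DL(x)\,dx=\big|\{t\in[0,1]^N:X(t)\in D\}\big| .
$$
Assumption (G) describes a Matérn-type Gaussian field of index $H<\min(1,N/d)$, with a $C^2$ trend and $N\le3$. The trend is not removed.

**Theorem 3.4** Assume (G).

(i) If $H\le N/(d+4)$, then $\hat h$ is optimal for $L$, for every kernel satisfying (K).

(ii) If $H>N/(d+4)$ and $K$ is standard normal, then $\mathrm{ISE}_L(\hat h)/\inf_h\mathrm{ISE}_L(h)$ is $O_P(1)$. However, for some $\epsilon>0$ it exceeds $1+\epsilon$ with probability tending to one.

The failure comes from the gap between a lattice sum and an integral. For $\xi\in\mathbb R^d\setminus\{0\}$ let
$$
I_H(\xi)=\int_{\mathbb R^N}e^{-|\xi|^2|u|^{2H}}du,\qquad S_H(\xi)=\sum_{\mathbf k\in\mathbb Z^N}e^{-|\xi|^2|\mathbf k|^{2H}},\qquad \Delta_H=1+I_H-S_H .
$$
For $k=1,2$, let $\hat\gamma_k$ be half the average of $(X^{(1)}_{\mathbf i+k\mathbf e_1}-X^{(1)}_{\mathbf i})^2$ over the available pairs, where $X^{(1)}$ is the first coordinate. Put $\hat H=\frac12\log_2(\hat\gamma_2/\hat\gamma_1)$, a variogram estimator of the kind studied by Constantine and Hall (1994). Define
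$$
\mathrm{CV}^*(h)=\mathrm{CV}(h)-\frac{2}{(2\pi)^dn}\int e^{-h^2|\xi|^2/2}\,\Delta_{\hat H}(\hat\gamma_1^{1/2}\xi)\,d\xi\tag{3.4}
$$
if $N/(d+4)\le\hat H\le\min(1,N/d-1/\log n)$, and $\mathrm{CV}^*=\mathrm{CV}$ otherwise. Let $\hat h^*$ minimise $\mathrm{CV}^*$ to within $1/n$.

**Theorem 3.5** Let $K$ be standard normal and $N\le3$. Under (G), $\hat h^*$ is optimal for $L$ for every $H<\min(1,N/d)$. On rectangles whose sides tend to infinity, Theorems 3.2 and 3.3(i) also hold with $\hat h^*$ in place of $\hat h$.

Thus the user need not decide which of these asymptotic frameworks describes the data.

## 4 Examples and further discussion

(1) Assumption (M) covers Gibbs fields with bounded finite-range interactions and Lebesgue reference measure on a bounded state space, at every temperature and with any boundary condition. With the empty graph, it also covers any field with tight marginals that is observed with independent i.i.d. noise of bounded density.

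(2) The class $\mathcal E_2$ contains every scalar stationary Gaussian field that has a spectral density with integrable logarithm, because the prediction variance is then positive (Helson and Lowdenslager 1958). This includes the usual long-memory models. It also contains every stationary ergodic field observed with independent Gaussian white noise.

(3) The threshold in Theorem 3.4 is the point where the bandwidth scale $n^{-1/(d+4)}$ meets the size $m^{-H}$ of differences between neighbours. For scalar data it equals $2/5$ in the plane and $3/5$ in space. The exponential covariance has $H=1/2$, so CV is suboptimal for it in the plane and optimal in space. The proof shows that the error is one of oversmoothing.

(4) Our conditions replace those of Jiang et al. (2020) without containing them, and we do not treat their adaptive bandwidths. The results concern convergence in probability. We have not studied the finite-sample behaviour of (3.4).

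## Appendix A: Spatial models and assumptions

Write $\tilde v(\xi)=\int e^{\iota\xi\cdot x}v(dx)$, where $\iota^2=-1$, and put $\psi=\tilde K$. The Sobolev norm is given by $\|v\|_{(s)}^2=\int(1+|\xi|^2)^s|\tilde v|^2$.

**(K)** $K$ is an even Lipschitz probability density with $K(x)+|\nabla K(x)|\le C(1+|x|)^{-d-4}$ almost everywhere. The Gaussian and Epanechnikov kernels qualify.

**(S)** For each $n$ there are σ-fields $\mathcal F_0\subset\dots\subset\mathcal F_n$ such that $X_i$ is $\mathcal F_i$-measurable and has conditional density $p_i$ given $\mathcal F_{i-1}$. Further, $E\|p_i\|^2<\infty$ and $\|q\|=O_P(1)$.

**(M)** For each $n$ there are an undirected graph on the sites and a σ-field $\mathcal F_0$. Given $\mathcal G_i=\mathcal F_0\vee\sigma(X_j:j\ne i)$, the variable $X_i$ has a density $p_i$ determined by $\mathcal F_0$ and the values at the neighbours of $i$. The degrees and the densities $p_i$ are bounded by constants free of $i$ and $n$. The laws of all the $X_i$ form a tight family.

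**($\mathcal E_s$)** The field $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ is stationary and ergodic. Given the values at all lexicographically earlier sites, $X_{\mathbf 0}$ has a density $p_{\mathbf 0}$ with $E\|p_{\mathbf 0}\|_{(s)}^2<\infty$.

**(G)** $N\le3$, $0<H<\min(1,N/d)$ and $X(t)=a(t)+Z(t)$, where $a$ is non-random and $C^2$ on $[0,1]^N$. The $d$ coordinates of $Z$ are independent copies of a continuous, centred, stationary Gaussian field with spectral density at least $c(1+|\omega|)^{-N-2H}$. Its semivariogram $\gamma$ is $C^4$ away from zero and satisfies
$$
\lim_{t\to0}\gamma(t)/|t|^{2H}=\gamma_0>0,\qquad |D^k\gamma(t)|\le C|t|^{2H-k}\quad(k\le4,\ 0<|t|\le\sqrt N).
$$

**Remark:** The Matérn model of smoothness $H$ satisfies the covariance conditions in (G). Its spectral density is proportional to $(\kappa^2+|\omega|^2)^{-H-N/2}$, and its covariance has the form $F_1(|t|^2)+|t|^{2H}F_2(|t|^2)$ with $F_1,F_2$ entire.

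## Appendix B: Technical proofs

The constants $c,C>0$ do not depend on $n$ or on bandwidths.

### B1 Preliminary lemmas and their proofs

Let $P_n$ be the empirical measure, and put
$$
\varepsilon_i=\delta_{X_i}-p_i,\qquad M=P_n-q=n^{-1}\sum_i\varepsilon_i .
$$
Write $v(G)=\int G\,dv$ and $Q[v,w]=\iint Q(x-y)\,v(dx)\,w(dy)$. Let $\mathcal Q$ be the set of even Borel functions bounded by a multiple of $(1+|x|)^{-d-3}$. For $Q\in\mathcal Q$ put
$$
U(Q)=\frac1{n^2}\sum_{i\ne j}Q(X_i-X_j),\qquad U^0(Q)=\frac1{n^2}\sum_{i\ne j}Q[\varepsilon_i,\varepsilon_j],
$$
$$
D(Q)=\frac1{n^2}\sum_i\{2Q*p_i(X_i)-Q[p_i,p_i]\}.
$$
Expanding the quadratic forms gives
$$
Q[M,M]=Q(0)/n+U^0(Q)-D(Q),\qquad U(Q)=Q[q,q]+2Q[q,M]+U^0(Q)-D(Q).\tag{B.1}
$$

If $Q$ is a linear combination of $K$ and $K*K$, let $\dot Q=-dQ-x\cdot\nabla Q$. The last term is read as a radial derivative, set to zero where it does not exist. Then $\dot Q\in\mathcal Q$, $\int\dot Q=0$, and $Q_{h'}-Q_h=\int_h^{h'}\dot Q_t\,dt/t$ pointwise.

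**Lemma B.1** Assume (K), and let $v\in L^2$.

(i) $B_v(h)^2\asymp\int\min(1,|h\xi|^4)|\tilde v(\xi)|^2d\xi$. Hence $B_v(t)\le CB_v(h)$ for $t\le h$.

(ii) If $Q\in\mathcal Q$ and $\int Q=0$, then $\|Q_t*v\|\le CB_v(t)$ and $\|Q_t*v\|_4\le Ct^{-d/4}B_v(t)$.

(iii) If the laws of the $X_i$ are tight, then $1/r_n=O_P(n^{4/(d+4)})$.

*Proof.* The matrix $\Sigma$ is positive definite, $\psi<1$ off the origin, and $\psi\to0$ at infinity. So $1-\psi(\xi)\asymp\min(1,|\xi|^2)$, which gives (i).

In (ii) we have $|\tilde Q(\xi)|\le C\min(1,|\xi|^2)$, so $\tilde Q/(1-\psi)\in L^2\cap L^\infty$. Plancherel's theorem gives the $L^2$ bound. Fourier inversion and the Cauchy–Schwarz inequality give $\|Q_t*v\|_\infty\le Ct^{-d/2}B_v(t)$. Now use $\|w\|_4^2\le\|w\|\,\|w\|_\infty$.

For (iii), choose $T$ so that $\int_{|x|>T}q\le0.1$ with probability close to one, uniformly in $n$. On that event $|\tilde q|\ge1/3$ for $|\xi|\le1/T$. Thus $R_q(h)\ge c_T\min(h,1)^4+V(h)$. ∎

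Under (S) we use a stopping device. Fix $A$, and let $1_i$ be the indicator of the event $\|n^{-1}\sum_{j\le i}p_j\|\le A$. It is $\mathcal F_{i-1}$-measurable and non-increasing in $i$, so $q^*=n^{-1}\sum1_ip_i$ satisfies $\|q^*\|\le A$. *Stopping* means replacing $\varepsilon_i$ by $1_i\varepsilon_i$ in $M$ and $U^0$. This changes nothing when $\|q\|\le A$.

**Lemma B.2** Assume (K). Assume either (S), with stopping and with $g\in L^2$ measurable for $\mathcal F_0$, or (M), with $g=q$. For $Q\in\mathcal Q$ and $t>0$,
$$
E|U^0(Q_t)|\le Cn^{-1}(t^{-d/2}+t^{-3d/4}).\tag{B.2}
$$
If also $\int Q=0$, then
$$
E\,\frac{|Q_t[g,M]|}{B_g(t)+n^{-1/2}}\le Cn^{-1/2}t^{-d/4}.\tag{B.3}
$$

*Proof under (S).* Let $M_j=n^{-1}\sum_{i\le j}1_i\varepsilon_i$ and $F(x)=\max_j|Q_t*M_j(x)|$. For martingale differences $d_i$, Burkholder (1973, Theorem 21.1) gives
$$
E\max_j\Big|\sum_{i\le j}d_i\Big|^4\le CE\Big\{\sum_iE(d_i^2\mid\mathcal F_{i-1})\Big\}^2+C\sum_iEd_i^4 .
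$$
Hence
$$
EF(x)^4\le Cn^{-2}E\{(Q_t)^2*q^*(x)\}^2+Cn^{-3}E\{(Q_t)^4*q^*(x)\}.
$$
Young's convolution inequality yields $E\int F^4\le C(nt^d)^{-2}+C(nt^d)^{-3}$.

Next, $U^0(Q_t)=2n^{-1}\sum_j1_j\varepsilon_j(Q_t*M_{j-1})$ is a martingale sum. Therefore
$$
EU^0(Q_t)^2\le\frac4nE\int F^2q^*\le\frac{4A}n\Big(E\int F^4\Big)^{1/2},
$$
which proves (B.2). Similarly,
$$
E(Q_t[g,M]^2\mid\mathcal F_0)\le\frac1nE\Big\{\int(Q_t*g)^2q^*\,\Big|\,\mathcal F_0\Big\}\le\frac An\|Q_t*g\|_4^2 .
$$
Lemma B.1(ii) now gives (B.3).

*Proof under (M).* Let $\mathcal N_i$ consist of $i$ and its neighbours. If $j\notin\mathcal N_i$, then $\varepsilon_j$ is $\mathcal G_i$-measurable. For a bounded $\mathcal G_i$-measurable random function $G$,
$$
E\{\varepsilon_i(G)\mid\mathcal G_i\}=0,\qquad E\{\varepsilon_i(G)^2\mid\mathcal G_i\}\le\int G^2p_i\le C\|G\|_4^2.\tag{B.4}
$$

Put $w_{ij}=Q_t[\varepsilon_i,\varepsilon_j]$. Boundedness of the $p_i$ gives $Ew_{ij}^2\le C\|Q_t\|^2\le Ct^{-d}$ for $i\ne j$. The $O(n)$ adjacent pairs therefore contribute $O(n^{-1}t^{-d/2})$ to (B.2).

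For two non-adjacent pairs, (B.4) shows that $Ew_{ij}w_{kl}=0$ unless both $k$ and $l$ lie in $\mathcal N_i\cup\mathcal N_j$. Only $O(n^2)$ terms survive, and (B.2) follows.

For a set $T$ of at most two sites, let $q^T$ be $q$ with the terms $p_l/n$, $l\in\bigcup_{i\in T}\mathcal N_i$, removed. Put
$$
b^T=B_{q^T}(t)+n^{-1/2},\qquad G^T=Q_t*q^T/b^T,
$$
and omit the superscript when $T$ is empty. The function $G^T$ is $\mathcal G_i$-measurable for $i\in T$.

The map $v\mapsto B_v(t)$ is a seminorm bounded by $2\|v\|$. So adding a site to $T$ changes $b^T$ by $O(1/n)$, and changes $q^T/b^T$ by $O(n^{-1/2})$ in this seminorm. By Lemma B.1(ii),
$$
\|G^i\|_4\le Ct^{-d/4},\qquad\|G^i-G^{ij}\|_4\le Cn^{-1/2}t^{-d/4}.
$$
For $j\notin\mathcal N_i$, the variable $\varepsilon_i(G^{ij})$ is $\mathcal G_j$-measurable, and symmetrically with $i$ and $j$ exchanged. By (B.4),
$$
E\,\varepsilon_i(G^i)\,\varepsilon_j(G^j)=E\,\varepsilon_i(G^i-G^{ij})\,\varepsilon_j(G^j-G^{ij})=O(n^{-1}t^{-d/2}).
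$$
Each of the other $O(n)$ pairs contributes $O(t^{-d/2})$. Thus $E\{\sum_i\varepsilon_i(G^i)\}^2\le Cnt^{-d/2}$.

Finally,
$$
G-G^i=(b^i/b-1)G^i+Q_t*(q-q^i)/b .
$$
Here $|b^i/b-1|\le Cn^{-1/2}$, and $\|Q_t*p_l\|_\infty\le\|Q_t\|_{4/3}\|p_l\|_4\le Ct^{-d/4}$. Hence $E|\varepsilon_i(G-G^i)|\le Cn^{-1/2}t^{-d/4}$. Together these bounds give $E|M(G)|\le Cn^{-1/2}t^{-d/4}$, which is (B.3). ∎

Put $\Gamma=K*K-2K$ and $\Lambda=K*K-K$.

**Lemma B.3** In either setting of Lemma B.2, now without stopping, fix $\eta>0$. There is $\zeta_n=O_P(\delta_n)$ such that, for large $n$ and all $h,h'>0$,
$$
\big|\|K_h*M\|^2-V(h)\big|\le\eta V(h)+\zeta_n,\tag{B.5}
$$
$$
\big|\mathrm{CV}(h)+\|q\|^2-R_q(h)-2\Gamma_h[q,M]\big|\le\eta V(h)+\zeta_n,\tag{B.6}
$$
$$
|\Lambda_h[g,M]|+|(\Gamma_h-\Gamma_{h'})[g,M]|\le\eta\{R_g(h)+R_g(h')\}+\zeta_n.\tag{B.7}
$$

*Proof.* Let $Q$ be $K$ or $K*K$. We have $\sup_h|Q_h*p_i|\le C\mathcal Mp_i$, where the Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2$ (Stein 1970, Chapters I and III). Since $E\,\mathcal Mp_i(X_i)=E\int p_i\,\mathcal Mp_i$, it follows that
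$$
E\sup_h|D(Q_h)|\le C\delta_n.\tag{B.8}
$$

Every locally absolutely continuous function $F$ satisfies
$$
|F(h)|\le\int_{h/e}^h\{|F(t)|+|tF'(t)|\}\,\frac{dt}t.\tag{B.9}
$$
By (B.2),
$$
\Xi=\int_0^\infty\frac{n\{|U^0(Q_t)|+|U^0(\dot Q_t)|\}}{(1+t^{-d})^{7/8}}\frac{dt}t=O_P(1).
$$
Under (S), the stopping is removed here by taking $A$ large. By (B.9) and Young's inequality for products,
$$
|U^0(Q_h)|\le C\Xi n^{-1}(1+h^{-d})^{7/8}\le\eta V(h)+C_\eta(1+\Xi^8)/n .
$$
With (B.1) and (B.8), this proves (B.5).

For (B.6), use (B.1) together with the identities
$$
\mathrm{CV}(h)=V(h)+U(\Gamma_h)-\frac{2U(K_h)}{n-1},\qquad \Gamma_h[q,q]=B_q(h)^2-\|q\|^2 .
$$
The term containing $U(K_h)$ is absorbed in the remainder, because
$$
|U(K_h)|\le2\|q\|^2+\|K_h*M\|^2+|U^0(K_h)|+|D(K_h)| .
$$

For (B.7), the bound (B.3) gives
$$
\Xi'=\sum_{Q\in\{\Lambda,\dot\Lambda,\dot\Gamma\}}\int_0^\infty\frac{n^{1/2}|Q_t[g,M]|}{\{B_g(t)+n^{-1/2}\}(1+t^{-d})^{3/8}}\frac{dt}t=O_P(1).
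$$
For $h\le h'$, integrate $\dot\Gamma_t$ over $[h,h']$ and use Lemma B.1(i). This yields
$$
|(\Gamma_h-\Gamma_{h'})[g,M]|\le C\{B_g(h')+n^{-1/2}\}\,\{(1+h^{-d})/n\}^{3/8}\,\Xi'n^{-1/8}.
$$
By (B.9), the same bound with $h'=h$ holds for $|\Lambda_h[g,M]|$. Apply Young's inequality with exponents $2$, $8/3$ and $8$. ∎

The next two lemmas assume (G). Both selectors are scale equivariant, so we take $\gamma_0=1$. Let $t_{\mathbf i}$ denote the cell centres.

We need a local nondeterminism inequality in the style of Pitt (1978). Take a smooth function $\chi$ equal to one on the unit ball and to zero outside the ball of radius two. For $0<r\le2$ and $b_j\in\mathbb R^d$,
$$
\operatorname{var}\sum_jb_j\cdot Z(s_j)\ge c\,r^{2H}\Big|\sum_jb_j\,\chi\{(s_j-s)/r\}\Big|^2.\tag{B.10}
$$
To see this, express $\chi$ by Fourier inversion and apply the Cauchy–Schwarz inequality against the spectral density, one coordinate at a time. The required bound is
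$$
\int r^{2N}|\tilde\chi(r\omega)|^2(1+|\omega|)^{N+2H}d\omega\le Cr^{-2H}.
$$

In particular, $\gamma(t)\ge c|t|^{2H}$ for $|t|\le\sqrt N$. Put
$$
\Phi(s,t)=Ee^{\iota\xi\cdot\{X(s)-X(t)\}}=\exp\big[\iota\xi\cdot\{a(s)-a(t)\}-|\xi|^2\gamma(s-t)\big].
$$
Integration, and comparison of the sum with an integral, give
$$
E|\tilde L(\xi)|^2+\frac1{n^2}\sum_{\mathbf i\ne\mathbf j}|\Phi(t_{\mathbf i},t_{\mathbf j})|\le C|\xi|^{-N/H}.\tag{B.11}
$$
Here $\tilde L$ is initially the transform of the occupation measure. Since $N/H>d$, that measure has a density $L\in L^2$, as in Berman (1969).

**Lemma B.4** We have $E|\tilde P_n(\xi)-\tilde L(\xi)|^2\le C/n$ for all $\xi$. Moreover, on an enlarged probability space, (S) holds with $q$ measurable for $\mathcal F_0$, and
$$
\delta_n\asymp m^{Hd-N},\qquad E\|q-L\|^2\le Cm^{Hd-N}.
$$

*Proof.* Let $\nu_{\mathbf i}$ be the unit mass at $t_{\mathbf i}$ minus the uniform law on its cell. It annihilates affine functions, and
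$$
E|\tilde P_n-\tilde L|^2=n^{-2}\sum_{\mathbf i,\mathbf j}\iint\Phi\,d\nu_{\mathbf i}\,d\nu_{\mathbf j}.
$$
Put $y=|\xi||s-t|^H$. Consider a derivative of the exponent of $\Phi$ of total order $k\ge1$, with order at most two in each variable. It is bounded by $C(y+y^2)|s-t|^{-k}$. Since $|\Phi|\le e^{-cy^2}$, we obtain $|D_s^2D_t^2\Phi|\le C|s-t|^{-4}$ uniformly in $\xi$.

Taylor's formula in each variable, or the trivial bound for touching cells, bounds the $(\mathbf i,\mathbf j)$ term by $C(1+|\mathbf i-\mathbf j|)^{-4}$. This is summable for $N\le3$, which proves the first claim.

Restricting the spectral integral to $[-\pi m,\pi m]^N$ shows that the covariance matrix of the observations is at least $\sigma^2$ times the identity, where $\sigma=cm^{-H}$. We may therefore write $X_i=Y_i+\sigma\eta_i$, with the $\eta_i$ independent standard normal vectors, independent of $Y$.

Take $\mathcal F_i=\sigma(Y,X_1,\dots,X_i)$. Then $p_i$ is the normal density with mean $Y_i$ and standard deviation $\sigma$, so $\|p_i\|^2=C\sigma^{-d}$. This gives the order of $\delta_n$.

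Conditional independence and (B.11) give
$$
E|\tilde q-\tilde P_n|^2\le1/n,\qquad E|\tilde q|^2\le n^{-1}e^{-\sigma^2|\xi|^2}+C|\xi|^{-N/H}.
$$
On $|\xi|\le m^H$, use the first of these bounds and the first claim. Elsewhere, use the second and (B.11). Integration gives the bound on $E\|q-L\|^2$, and hence $\|q\|=O_P(1)$. ∎

Let $v_1=P_n$ and $v_0=L$, and define $T_{jk}(\xi)=n\,\tilde v_j(m^H\xi)\overline{\tilde v_k(m^H\xi)}$.

**Lemma B.5** Let $\mathcal A=\{\epsilon\le|\xi|\le1/\epsilon\}$. For bounded measurable $w$, in probability,
$$
\int_{\mathcal A}wT_{11}\to\int_{\mathcal A}wS_H,\qquad\int_{\mathcal A}wT_{10}\to\int_{\mathcal A}wI_H,\qquad\int_{\mathcal A}wT_{00}\to\int_{\mathcal A}wI_H .
$$
The convergence is uniform over sets of $w$ that are compact in the supremum norm on $\mathcal A$.

*Proof.* Let $X^m(u)=m^HX(u/m)$. Let $\ell_1$ be counting measure on the points $mt_{\mathbf i}$, and let $\ell_0$ be Lebesgue measure on $[0,m]^N$. Both have total mass $n$ and give mass at most $C(1+r)^N$ to a ball of radius $r$. We have
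$$
T_{jk}(\xi)=\frac1n\iint e^{\iota\xi\cdot\{X^m(u_1)-X^m(u_2)\}}\,\ell_j(du_1)\,\ell_k(du_2).
$$
The mean of the integrand has modulus at most $e^{-c|u_1-u_2|^{2H}}$. It tends to $e^{-|\xi|^2|u_1-u_2|^{2H}}$ uniformly for bounded $u_1-u_2$, the trend vanishing because $H<1$. So $ET_{jk}$ converges boundedly to the stated limit.

It remains to show that $\operatorname{cov}\{T_{jk}(\xi),T_{jk}(\xi')\}$ is bounded on $\mathcal A^2$ and tends to zero when $\xi\ne\pm\xi'$. This covariance is $n^{-2}$ times an integral of covariances over four points $u_1,\dots,u_4$.

Let $r$ be the largest of the four nearest-neighbour distances. By (B.10), applied at the most isolated point, the integrand is at most $2e^{-cr^{2H}}$ in modulus. If $r\le A$, two of the points can be chosen so that each of the others is within $A$ of one of them. Such configurations therefore have mass at most $Cn^2(1+A)^{2N}$. This proves boundedness, and shows that $\{r>A\}$ contributes arbitrarily little for large $A$, uniformly in $m$.

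Now fix $A$ and let $r\le A$. Configurations of diameter at most $\sqrt m+3A$ have mass $O(nm^{N/2})=o(n^2)$. Every other configuration consists of two pairs, each of diameter at most $A$, more than $\sqrt m$ apart. There are two cases.

- The pairs are $\{u_1,u_2\}$ and $\{u_3,u_4\}$. By the bound on $D^2\gamma$, the two Gaussian increments have covariance $O(m^{H-1})$. So the integrand tends to zero uniformly.
- The pairing is different. The product of the two means is then at most $e^{-cm^H}$ in modulus. Apply (B.10) to the pair containing $u_1$, with radius $\sqrt m/4$ in the rescaled coordinates. It bounds the joint mean by $\exp(-cm^H|\xi\pm\xi'|^2)$, which tends to zero.

Dominated convergence finishes the proof for each $w$. Uniformity follows because $E|T_{jk}|$ is bounded on $\mathcal A$. ∎

**Lemma B.6** For $N\le3$, $0<H\le1$ and $\xi\ne0$, we have $0<\Delta_H(\xi)\le\min\{1,I_H(\xi)\}$.

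*Proof.* By Bernstein's theorem on completely monotone functions, $e^{-|\xi|^2|u|^{2H}}$ is a probability mixture of the functions $e^{-\pi s|u|^2}$, $s>0$. Thus $\Delta_H(\xi)$ is the same mixture of
$$
1+s^{-N/2}-\Theta(s)^N,\qquad\text{where }\Theta(s)=\sum_{k\in\mathbb Z}e^{-\pi sk^2}.
$$
Jacobi's identity $\Theta(s)=s^{-1/2}\Theta(1/s)$ gives $\Theta(s)\ge\max(1,s^{-1/2})$, and hence the upper bound. It also reduces positivity to the case $s\ge1$. There $\Theta(s)-1\le2.01e^{-\pi s}$, so
$$
\Theta(s)^N-1\le7e^{-\pi s}<s^{-3/2}\le s^{-N/2}.\qquad∎
$$

### B2 Proofs of the theorems

**Proof of Theorem 3.1.** We prove slightly more, for later use. The excess $\mathrm{CV}(\hat h)-\inf\mathrm{CV}$ may be $O_P(\delta_n)$ in (i), and $o_P(r_n)$ in (ii).

The factorisation $(x^2-2x)-(y^2-2y)=(2-x-y)(y-x)$, applied to $x=\psi(h\xi)$ and $y=\psi(h'\xi)$, gives for any $v\in L^2$
$$
|(\Gamma_h-\Gamma_{h'})[v,M]|\le\{B_v(h)+B_v(h')\}\,\{\|K_h*M\|+\|K_{h'}*M\|\}.\tag{B.12}
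$$
Also,
$$
\mathrm{ISE}_q(h)=B_q(h)^2+\|K_h*M\|^2+2\Lambda_h[q,M],\qquad|\Lambda_h[v,M]|\le B_v(h)\|K_h*M\|.\tag{B.13}
$$

(i) Choose $h'$ with $R_q(h')\le2r_n$. By (B.6) with $\eta=1/2$,
$$
R_q(\hat h)\le6r_n+4|(\Gamma_{\hat h}-\Gamma_{h'})[q,M]|+O_P(\delta_n).
$$
Apply (B.12) with $v=q$. If $\hat h\le h'$, the first factor is at most $Cr_n^{1/2}$ by Lemma B.1(i). If $\hat h>h'$, the second factor is at most $Cr_n^{1/2}+O_P(\delta_n^{1/2})$ by (B.5). In either case the other factor is at most $CR_q(\hat h)^{1/2}+O_P(\delta_n^{1/2})$.

Solving the resulting inequality gives $R_q(\hat h)\le Cr_n+O_P(\delta_n)$. Now use (B.13) and (B.5).

(ii) Split $q=g+(q-g)$ in the terms that are linear in $M$. By hypothesis, $R_g\le\{2+o_P(1)\}R_q$ uniformly. Use (B.7) for $g$, and (B.5), (B.12) and (B.13) for $q-g$. Since $\eta$ is arbitrary and $\delta_n=o_P(r_n)$, we obtain, uniformly in $h$ and $h'$,
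$$
\mathrm{ISE}_q(h)=\{1+o_P(1)\}R_q(h),
$$
$$
\mathrm{CV}(h)-\mathrm{CV}(h')=R_q(h)-R_q(h')+o_P(1)\{R_q(h)+R_q(h')\}.
$$
Take $h=\hat h$, and take $h'$ with $R_q(h')\le(1+1/n)r_n$. ∎

**Proof of Theorem 3.2.** (i) Here $\delta_n=O(1/n)=o_P(r_n)$ by Lemma B.1(iii). Lemma B.3 holds with $g=q$, so the proof of Theorem 3.1(ii) applies, with the same tolerance.

(ii) We use the covariance inequality of Dehling and Philipp (1982). For bounded, centred random elements $Y,Y'$ of a separable Hilbert space, with strong mixing coefficient $\alpha$, it states that $|E\langle Y,Y'\rangle|\le C\alpha\|Y\|_\infty\|Y'\|_\infty$.

Apply it to the $p_{\mathbf i}-f$, after decreasing $\mu$ if necessary so that $4N/(d+4)<\mu<N$. Then
$$
E\|q-f\|^2\le\frac Cn\sum_{|\mathbf k|\le Cn^{1/N}}(1+|\mathbf k|)^{-\mu}=O(n^{-\mu/N})=o(n^{-4/(d+4)}).
$$
By Lemma B.1(iii), (3.2) applies to $f$, and $R_q/R_f\to1$ uniformly in probability.

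Finally, (B.1), (B.2) and (B.8) give $E\|K_h*M\|^2=V(h)+o\{R_f(h)\}$ uniformly. Hence
$$
\mathrm{MISE}(h)=B_f(h)^2+E\|K_h*(q-f+M)\|^2=\{1+o(1)\}R_f(h)
$$
uniformly, and MISE-optimality follows. ∎

**Proof of Theorem 3.3(i).** Number the observed sites lexicographically. Let $\mathcal F_{i-1}$ be generated by the whole lattice past of the $i$th site, and $\mathcal F_n$ by the whole field. Then (S) holds, the $p_i$ are shifts of $p_{\mathbf 0}$, and $\delta_n=O(1/n)$.

Put $u=q-f$. The mean ergodic theorem, applied in the Hilbert space with squared norm $E\|\cdot\|_{(2)}^2$, gives $e_n^2:=E\|u\|_{(2)}^2\to0$. By Lemma B.1(i),
$$
B_u(h)\le C\min(h,1)^2\|u\|_{(2)}\le CB_f(h)\|u\|_{(2)}.\tag{B.14}
$$
Thus $R_q/R_f\to1$ uniformly in probability, and Theorem 3.1(ii) applies with $g=f$. So (3.1) holds and $R_f(\hat h)/\inf R_f\to1$ in probability.

Dominated convergence gives $B_f(h)^2/h^4\to\beta^2>0$ as $h\to0$, while $B_f(h)\ge c\min(h,1)^2$. Since $h_n$ is the unique minimiser of $\beta^2h^4+V(h)$, it follows that $\hat h/h_n\to1$ in probability.

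For (3.3), write
$$
\mathrm{MISE}(h)=B_f(h)^2+E\|K_h*u\|^2+E\|K_h*M\|^2+2E\langle K_h*u,K_h*M\rangle .
$$
By (B.14), the second term is $\rho_n^2+o\{\rho_n^2+B_f(h)^2\}$. By martingale orthogonality, the third is $V(h)+O(1/n)$, and $E|\tilde M(\xi)|^2\le1/n$.

Splitting the last term at the frequency $|\xi|=T$ bounds it by
$$
C\rho_n(T^d/n)^{1/2}+Ce_nT^{-2}V(h)^{1/2}.
$$
Take $T=\tau_nn^{1/(d+4)}$, where $\tau_n\to0$ and $e_n/\tau_n^2\to0$. As $R_f\ge cn^{-4/(d+4)}$, the bound is $o\{\rho_n^2+R_f(h)\}$ uniformly. This proves (3.3), and hence MISE-optimality.

Lastly, Lemma B.1(ii) and orthogonality give $E\|\dot K_t*P_n\|\le C\{t^2+V(t)^{1/2}\}$. Integrating in $t$ shows that, for $\epsilon\le1$,
$$
E\sup_{|\log(h/h_n)|\le\epsilon}\|\hat f_h-\hat f_{h_n}\|\le C\epsilon\,n^{-2/(d+4)}.
$$
Since $\hat h/h_n\to1$, the final claim follows. ∎

**Proof of Theorem 3.3(ii).** We construct the field in stages against the selector, a strategy also used by Adams and Nobel (1998). Let $\phi$ be the standard normal density. For numbers $\lambda_k\ge4^k$ to be chosen, put
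$$
a_k=\lambda_k^{-2}\log\lambda_k,\qquad\phi_k(x)=\phi(x)\sin(\lambda_kx_1).
$$
Let $\theta_k(\mathbf i)$ be the sign of the sum of a Gaussian white noise over the cube $\mathbf i+[0,l_k)^N$, with independent noises for different $k$. Given all the signs, let the $X_{\mathbf i}$ be independent with densities
$$
\phi+\sum_ka_k\theta_k(\mathbf i)\phi_k.\tag{B.15}
$$
These are densities because $\sum a_k<1$. The field is a factor of an i.i.d. field, so it is ergodic, and its marginal is $\phi$.

The conditional density given the past is an average of the functions (B.15). For $0\le s<2$, their $\|\cdot\|_{(s)}$ norms are at most $C+C\sum a_k\lambda_k^s<\infty$. So the field lies in $\bigcap_{s<2}\mathcal E_s$.

Suppose that $\lambda_j$, $l_j$ and cube sides $m_j$ have been chosen for $j<k$. Make three choices in turn.

1. Take $\lambda_k$ so large that $a_k\le2^{-k}\min(a_j,m_j^{-N})$ for all $j<k$.
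2. Consider the two fields obtained by dropping the terms beyond $k$ and setting $\theta_k\equiv\pm1$. Both lie in $\mathcal E_2$. For each of them $\inf\mathrm{MISE}\to0$ and $\mathrm{MISE}(h)\ge c\min(h,1)^4$, so optimality forces $\check h\to0$ in probability. Take $m_k\ge k$ so large that, on the cube of side $m_k$, both fields satisfy $P\{\check h>1/(k\lambda_k)\}\le1/k$. Require also that $\lambda_k^dm_k^{-N}\le a_k^2/k$, and that $E\bar\theta_j^2\le a_k^2/k$ for $j<k$. Here the bar denotes the average over this cube.
3. Take $l_k$ so large that $\theta_k$ is constant on the cube with probability at least $1-1/k$.

On the $k$th cube, the terms beyond $k$ change the law of the sample by at most $2^{-k}$ in total variation. So, for the full field,
$$
P\{\check h>1/(k\lambda_k)\}\le2/k+2^{-k}.
$$
Conditioning on the signs, and using their independence across $j$, gives
$$
0\le\mathrm{MISE}(h)-B_\phi(h)^2-\sum_ja_j^2\,E\bar\theta_j^2\,\|K_h*\phi_j\|^2\le V(h).
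$$
The transform $\tilde\phi_k$ consists of two Gaussian bumps centred at $\pm\lambda_k\mathbf e_1$. For large $k$ and all $h\le1/(k\lambda_k)$, the $k$th summand is therefore at least $ca_k^2$.

Now take $h=(\log\lambda_k)^{1/4}/\lambda_k$. Then $\|K_h*\phi_k\|\to0$, because $\psi$ vanishes at infinity. Moreover, $B_\phi(h)^2\le Ca_k^2/\log\lambda_k$ and $V(h)\le Ca_k^2/k$. The summands with $j\ne k$ total $o(a_k^2)$.

Hence $\inf\mathrm{MISE}=o(a_k^2)$, while $\mathrm{MISE}(\check h)\ge ca_k^2$ with probability tending to one. ∎

**Proof of Theorem 3.4(i).** We apply Theorem 3.1(ii) with $g=q$, and then (3.2). By Lemma B.4, it suffices to show that $m^{Hd-N}=o_P(r_n)$. For $H<N/(d+4)$, this follows from Lemma B.1(iii).

Let $H=N/(d+4)$, so that $m^{Hd-N}=n^{-4/(d+4)}$. By Lemma B.5,
$$
\int_{m^H\le|\xi|\le2m^H}|\xi|^4|\tilde L|^2=\int_{1\le|\xi|\le2}|\xi|^4T_{00}
$$
converges in probability to a positive constant. On the event that $\int|\xi|^4|\tilde L|^2$ is finite, the left side tends to zero. That event therefore has probability zero.

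For fixed $T$, the quantity $b_T=\int_{|\xi|\le T}|\xi|^4|\tilde q|^2$ converges in probability to the same integral for $L$. Lemma B.1(i) gives $R_q(h)\ge cb_T\min(h,1/T)^4+V(h)$. Thus
$$
n^{4/(d+4)}r_n\ge c\min\big\{b_T^{d/(d+4)},\ n^{4/(d+4)}b_TT^{-4}\big\}.
$$
Let $n\to\infty$ and then $T\to\infty$. ∎

**Proof of Theorem 3.4(ii).** Now $d<N/H<d+4$. Write $h=zm^{-H}$, $\psi_z(\xi)=e^{-z^2|\xi|^2/2}$ and $\kappa_m=(2\pi)^dm^{N-Hd}$.

*Limit of the loss.* By Plancherel's theorem,
$$
J_m(z):=\kappa_m\mathrm{ISE}_L(zm^{-H})=\int(\psi_z^2T_{11}-2\psi_z\operatorname{Re}T_{10}+T_{00}).
$$
The integrand is non-negative and at most $2\psi_z^2\,n|(\tilde P_n-\tilde L)(m^H\xi)|^2+2(1-\psi_z)^2T_{00}$. By Lemma B.4 and (B.11), its supremum over $z\in[z_1,z_2]\subset(0,\infty)$ has mean at most
$$
C\psi_{z_1}^2+C\min(1,|\xi|^4)|\xi|^{-N/H},
$$
which is integrable. Lemma B.5 therefore gives $J_m\to J$ locally uniformly in probability, where
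$$
J(z)=\int\{\psi_z^2(S_H-I_H)+(1-\psi_z)^2I_H\}=\int\psi_z^2(1-\Delta_H)+Cz^{N/H-d}.
$$
This function is positive and differentiable.

The part of $J_m$ coming from an annulus $\mathcal A$ is a lower bound for $J_m$. By Lemma B.5, it converges uniformly on $[0,\infty]$ to a continuous function with end values $\int_{\mathcal A}(1-\Delta_H)$ and $\int_{\mathcal A}I_H$. Both values become arbitrarily large as $\mathcal A$ grows. So for each $A$ there is a compact subinterval of $(0,\infty)$ outside which $J>A$ and, with probability tending to one, $J_m>A$. In particular, $\inf J_m\to\min J>0$ in probability.

*Tightness.* Lemma B.4 and (B.11) give $r_n\le R_q(m^{-H})=O_P(m^{Hd-N})$. By Theorem 3.1(i) and Lemma B.4, $J_m(m^H\hat h)=O_P(1)$. This proves the $O_P(1)$ claim, and shows that $m^H\hat h$ is tight in $(0,\infty)$.

*Limit of the criterion.* We have
$$
\kappa_m\mathrm{CV}(zm^{-H})=\int\Big\{\psi_z^2T_{11}-\frac{2n}{n-1}\psi_z(T_{11}-1)\Big\}.
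$$
Since $ET_{11}\le\min(n,1+C|\xi|^{-N/H})$, dominated convergence allows $n/(n-1)$ to be replaced by one, with an error that is $o_P(1)$ locally uniformly in $z$.

After subtracting the value at $z=1$, the coefficient of $T_{11}$ is $(1-\psi_z)^2-(1-\psi_1)^2$. Locally in $z$, this is $O\{\min(|\xi|^4,e^{-c|\xi|^2})\}$. Lemma B.5 then gives, locally uniformly in probability,
$$
\kappa_m\{\mathrm{CV}(zm^{-H})-\mathrm{CV}(m^{-H})\}\to(J+\Pi)(z)-(J+\Pi)(1),\qquad\Pi(z)=2\int\psi_z\Delta_H.\tag{B.16}
$$

*Comparison.* By Lemma B.6, $\Pi>0$ and $\Pi'<0$ everywhere. The sets of minimisers of $J$ and of $J+\Pi$ are non-empty and compact. They are disjoint, because $J'$ and $J'+\Pi'$ cannot vanish together. As $\Pi$ decreases, the second set lies to the right of the first.

By tightness and (B.16), the distance from $m^H\hat h$ to the second set tends to zero in probability. On that set, $J\ge(1+2\epsilon)\min J$ for some $\epsilon>0$. This proves the claim. ∎

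**Proof of Theorem 3.5.** We have $I_H(\xi)=C_H|\xi|^{-N/H}$, with $C_H$ bounded for $H\in[N/(d+4),1]$. By Lemma B.6, whenever the correction is applied,
$$
\sup_h|\mathrm{CV}^*(h)-\mathrm{CV}(h)|\le\frac{C\,\hat\gamma_1^{-d/2}}{n\,(N/d-\hat H)}.\tag{B.17}
$$

Consider first the settings of Theorems 3.2 and 3.3(i). Conditioning and the Cauchy–Schwarz inequality give, for every $T$,
$$
P\big(|X^{(1)}_{\mathbf i+\mathbf e_1}-X^{(1)}_{\mathbf i}|\le\epsilon\big)\le P(|X_{\mathbf i+\mathbf e_1}|>T)+C(\epsilon T^{d-1})^{1/2}.
$$
For small $\epsilon$, at least half of these differences therefore exceed $\epsilon$ with high probability. So $1/\hat\gamma_1=O_P(1)$, and (B.17) is $O_P(n^{-1}\log n)=o_P(r_n)$. This is within the tolerance allowed in the proof of Theorem 3.1(ii). Hence (3.1) and all its consequences hold for $\hat h^*$.

Now assume (G). The lag-$k$ increments of the first coordinate of $X^m$ are Gaussian. Their means tend to zero uniformly, their variances tend to $2k^{2H}$, and their covariances are $O\{(1+|\mathbf i-\mathbf j|)^{2H-2}\}$. Chebyshev's inequality gives $m^{2H}\hat\gamma_k\to k^{2H}$, and hence $\hat H\to H$, in probability. So (B.17) is $O_P(m^{Hd-N})=O_P(\delta_n)$.

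If $H\le N/(d+4)$, this is $o_P(r_n)$, and the proof of Theorem 3.4(i) applies to $\hat h^*$.

If $H>N/(d+4)$, the correction is applied with probability tending to one. The tolerance in Theorem 3.1(i) shows, as before, that $m^H\hat h^*$ is tight in $(0,\infty)$. At $h=zm^{-H}$, the correction multiplied by $\kappa_m$ equals
$$
2\int\psi_z(\xi)\,\Delta_{\hat H}(m^H\hat\gamma_1^{1/2}\xi)\,d\xi .
$$
The function $\Delta_H(\xi)$ is jointly continuous and bounded by one, so this converges to $\Pi(z)$ locally uniformly in probability.

By (B.16), the rescaled differences of $\mathrm{CV}^*$ converge to $J(z)-J(1)$. Therefore $J_m(m^H\hat h^*)\to\min J$ in probability. Since also $\inf J_m\to\min J$, the selector $\hat h^*$ is optimal for $L$. ∎
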